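# The Exact Duality Gap of Spatio-Temporally Decomposed Programs for the Region of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the duality gap of the linear programs that describe the Region of Attraction (ROA) of a polynomial control system on a split time and state space. Cibulka, Korda and Haniš proved that there is no gap when the vector field is transversal to all splits for all inputs, a condition that fails in their own examples. Without transversality, we prove zero gap and primal attainment for almost every position of the splits. For convex state constraints and arbitrary splits, we show that the gap is the volume of an explicitly described set of initial states. The gap vanishes for every split for uncontrolled systems, under a strict admissibility condition, and for the double and Brockett integrators. In general, "almost every" is optimal: every null subset of an interval consists of exceptional split positions for some polynomial system.

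## 1 Introduction

This work concerns duality in the convex computation of the ROA of a controlled nonlinear system. Henrion and Korda [3] described the ROA by a linear program (LP) on measures and its dual on functions, and showed that their values agree. To lower the cost of the sum-of-squares (SOS) relaxations, Cibulka, Korda and Haniš [2] split the time and state space into cells. In [1] they optimized the split positions and proved that the split LPs have no duality gap [1, Theorem 1].

That theorem assumes that the normal component of the vector field never vanishes on a split, whatever the input. The assumption bounds the masses of the measures on the cell boundaries, and mass bounds also underlie the general duality results [4, 5]. It is restrictive: it excludes every state split of the two systems studied in [1].

We replace the mass bound by a cost attached to the crossings of individual trajectories. Theorem 1 expresses the gap through this cost and shows that it vanishes for almost every split, with no condition on the polynomial dynamics. It also gives conditions under which the gap vanishes for all splits. Theorem 2 shows that the exceptional positions can include any prescribed null subset of $[0,1]$.

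Related boundary measures appear in stochastic control [6] and in hybrid systems, for which [7] gives a superposition principle. Our proofs use the area formula and Smirnov's decomposition of vector measures [8, 9]. The construction in Theorem 2 borrows three ideas: forcing chattering through an optimal budget, as in Fuller's problem [10]; iterating a map with a clock and two registers [11]; and storing a set of integers in a real constant [12].

**Structure of the paper.** Section 2 states the problem. Section 3 introduces the split LPs and proves the duality theorem. Section 4 constructs the exceptional splits, Section 5 treats the examples of [1], and Section 6 concludes.

**Notation.** The Lebesgue measure in any dimension is $\lambda$, the $j$th coordinate vector is $e_j$, and $\mathbb N=\{0,1,\dots\}$. Measures are finite, Borel and nonnegative unless stated otherwise.

## 2 Problem Statement

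Consider the system
$$\dot x=f(t,x,u),\qquad x(t)\in X,\quad u(t)\in U,\quad t\in[0,T],\qquad x(T)\in X_T,$$
where $f$ is polynomial and $X\subset\mathbb R^n$, $U\subset\mathbb R^m$, $X_T\subset X$ are nonempty compact sets. The ROA $X_0$ consists of the initial states from which a measurable input meets these constraints.

Put $F(t,x)=\operatorname{conv}f(t,x,U)$. A Lipschitz curve $\gamma:[0,T]\to X$ is *admissible* if $\dot\gamma\in F(t,\gamma)$ a.e. and $\gamma(T)\in X_T$. By Filippov's classical theorems, the set $\mathcal A$ of admissible curves is compact in the uniform norm, and each of them solves $\dot\gamma=\int f(t,\gamma,u)\,d\nu_t(u)$ for a *relaxed input*, that is, a measurable family $\nu_t$ of probability measures on $U$.

The relaxed ROA is
$$\bar X_0=\{\gamma(0):\gamma\in\mathcal A\}\supset X_0 .$$
This is the set described by the LPs of [3]. It equals $X_0$ when the sets $f(t,x,U)$ are convex.

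### Motivation example

Transversality cannot simply be dropped from [1, Theorem 1]. Take
$$\dot x_1=(t-1)^2(1+u_1),\qquad \dot x_2=(t-1)(u_1+u_2),$$
with $U=[0,1]^2$, $X=[-1,1]\times[0,1]$, $T=2$ and $X_T=\{(1/3,0)\}$.

Since $x_2(1)\ge0=x_2(2)$, the input must vanish on $[1,2]$, and hence $x(1)=0$. Constant inputs on $[0,1]$ steer a parallelogram of area $1/6$ to this point. Every admissible curve crosses $x_1=0$ at $t=1$, the only instant at which $f_1$ is not positive. For the split at $x_1=0$, Theorem 1 will give primal value $0$ and dual value at least $1/6$.

## 3 Splitting time and state space

A *split* $\theta$ consists of times $0=T_1<\dots<T_K=T$ and, for each axis $j$, positions $\theta_{j,1}\le\dots\le\theta_{j,r_j}$, which may coincide. Set $\theta_{j,0}=-\infty$, $\theta_{j,r_j+1}=+\infty$ and $\Delta_k=[T_k,T_{k+1}]$. The cells are
$$X_i=\{x\in X:\theta_{j,i_j}\le x_j\le\theta_{j,i_j+1}\text{ for all }j\},\qquad i\in\prod_j\{0,\dots,r_j\}.$$
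The set $N_X$ of neighbors consists of the pairs $(a,b)$ with $b=a+e_j$ for some $j$. The normal of such a pair is $h_{a,b}=e_j$.

### 3.1 Polynomial and measure formulations

Let $\mathcal Lv=\partial_tv+\nabla_xv\cdot f$. The dual LP of [1], over polynomials $v_{i,k}$ and $w_i$, is
$$
\begin{aligned}
d_{\rm s}^\star=\inf\ &\sum_i\int_{X_i}w_i\,d\lambda\\
\text{s.t. }\ &\mathcal Lv_{i,k}\le0&&\text{on }\Delta_k\times X_i\times U,\\
&w_i\ge0,\quad w_i\ge v_{i,1}(0,\cdot)+1&&\text{on }X_i,\\
&v_{i,k}(T_{k+1},\cdot)\ge v_{i,k+1}(T_{k+1},\cdot)&&\text{on }X_i,\quad k\le K-2,\\
&v_{i,K-1}(T,\cdot)\ge0&&\text{on }X_i\cap X_T,\\
&(v_{a,k}-v_{b,k})\,h_{a,b}^\top f\ge0&&\text{on }\Delta_k\times(X_a\cap X_b)\times U .
\end{aligned}\tag{D}
$$

The primal variables are measures $\mu_k^i$ on $\Delta_k\times X_i\times U$, measures $\mu^i_{T_k}$ on $X_i$ (on $X_i\cap X_T$ if $k=K$), and *boundary measures* $\mu_k^{a\cap b}$ on $\Delta_k\times(X_a\cap X_b)\times U$. For all $i,k$ and all polynomials $\psi(t,x)$, they must satisfy
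$$
\begin{aligned}
\int\mathcal L\psi\,d\mu_k^i={}&\int\psi(T_{k+1},\cdot)\,d\mu^i_{T_{k+1}}-\int\psi(T_k,\cdot)\,d\mu^i_{T_k}\\
&+\sum_{(i,b)\in N_X}\int\psi\,h_{i,b}^\top f\,d\mu_k^{i\cap b}-\sum_{(a,i)\in N_X}\int\psi\,h_{a,i}^\top f\,d\mu_k^{a\cap i}.
\end{aligned}\tag{1}
$$
By density, (1) then holds for all $\psi\in C^1$. The primal LP is
$$p_{\rm s}^\star=\sup\Big\{\sum_i\operatorname{mass}(\mu^i_{T_1}):\ (1)\text{ holds and }\mu^i_{T_1}\le\lambda|_{X_i}\Big\}.\tag{P}$$

The LPs in [1] use $X_T$ in place of $X_i\cap X_T$. This affects none of our results. Equation (1) forces $\mu^i_{T_K}$ to be supported in $X_i$, and the modified dual value lies between $d_{\rm s}^\star$ and the unsplit value.

### 3.2 Crossing cost

Let $\gamma\in\mathcal A$. A *schedule* of $\gamma$ for the hyperplane $x_j=c$ consists of times $0=\tau_0\le\dots\le\tau_{N+1}=T$ with $N\ge0$, alternating signs $\sigma_0,\dots,\sigma_N\in\{\pm1\}$, and inputs $u^1,\dots,u^N\in U$, such that
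$$
\begin{aligned}
&\sigma_l(\gamma_j-c)\ge0\ \text{ on }[\tau_l,\tau_{l+1}]&&(0\le l\le N),\\
&\sigma_lf_j(\tau_l,\gamma(\tau_l),u^l)>0&&(1\le l\le N).
\end{aligned}
$$
Thus the curve switches sides finitely often, and at each switch some input points strictly to the new side. This input need not be the one driving $\gamma$. Define
$$\kappa_j(\gamma,c)=\inf_{\text{schedules}}\ \sum_{l=1}^N\frac1{|f_j(\tau_l,\gamma(\tau_l),u^l)|},\qquad \kappa_\theta(\gamma)=\sum_{j,r}\kappa_j(\gamma,\theta_{j,r}),$$
with $\inf\emptyset=\infty$, and let
$$R_\theta=\{\gamma(0):\gamma\in\mathcal A,\ \kappa_\theta(\gamma)<\infty\}.$$

**Lemma 1.** *The function $\kappa_j$ is lower semicontinuous on $\mathcal A\times\mathbb R$, and the infimum defining it is attained when finite. For every $\gamma\in\mathcal A$ and Borel $B\subset\mathbb R$,*
$$\int_B\kappa_j(\gamma,c)\,dc\le\lambda(\{t:\gamma_j(t)\in B\}).\tag{2}$$

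*Proof.* A schedule of cost at most $C$ has $N\le C\max|f_j|$, and $|f_j|\ge1/C$ at each switch. Take such schedules along a convergent sequence of pairs $(\gamma,c)$. On a subsequence, $N$ and the signs are constant, while the times and inputs converge. The limit is a schedule for the limiting pair, and the costs converge. This proves semicontinuity and attainment.

Let $Z$ consist of $0$, $T$, and the times at which $\dot\gamma$ does not exist, does not lie in $F(t,\gamma)$, or has $\dot\gamma_j=0$. The area formula [13] states that
$$\int\phi\,|\dot\gamma_j|\,dt=\int\sum_{t:\gamma_j(t)=c}\phi(t)\,dc$$
for Borel $\phi\ge0$. It implies that, for almost every $c$, the set $\{\gamma_j=c\}$ is finite and misses $Z$.

For such $c$, use the points of this set as switching times. At each of them, $\dot\gamma_j$ is a convex combination of values of $f_j$, so some input satisfies $\operatorname{sign}(\dot\gamma_j)f_j\ge|\dot\gamma_j|$. Hence $\kappa_j(\gamma,c)\le\sum_{\gamma_j(t)=c}|\dot\gamma_j(t)|^{-1}$. The area formula with $\phi=|\dot\gamma_j|^{-1}$ on $\gamma_j^{-1}(B)\setminus Z$, and $\phi=0$ elsewhere, gives (2). ∎

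In particular, $R_\theta$ is the increasing union of the compact sets $\{\gamma(0):\kappa_\theta(\gamma)\le N\}$.

### 3.3 Primal value

We use the following selection theorem [14, Theorem 18.18]: a Borel subset of a product of Polish spaces with compact sections has a Borel projection and a Borel selector.

**Lemma 2.** *Let $A\subset X$ be Borel and let $C:A\to[0,\infty)$ be Borel and integrable. Suppose that each $x_0\in A$ is the initial point of some $\gamma\in\mathcal A$ with $\kappa_\theta(\gamma)\le C(x_0)$. Then (P) has a feasible point of value $\lambda(A)$ whose total boundary mass is at most $\int_AC\,d\lambda$.*

*Proof.* Fix $x_0$, such a curve $\gamma$, its relaxed input $\nu$, and an optimal schedule for each $\theta_{j,r}$. List all switches and time splits chronologically, preserving the order within each schedule.

At each stage, let $k$ index the current time interval, and let $i_j$ count the indices $r$ for which the current sign at $\theta_{j,r}$ is $+1$. Then $i_j$ of the positions on axis $j$ are at most $\gamma_j(t)$, and the others are at least $\gamma_j(t)$. Therefore $\gamma(t)\in X_i$. Each switch changes $i$ to a neighbor.

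Build measures as follows.

- While the label is $(i,k)$, add $dt\,\delta_{\gamma(t)}(dx)\,\nu_t(du)$ to $\mu^i_k$.
- At each $T_k$, add $\delta_{\gamma(T_k)}$ to $\mu^i_{T_k}$ for the current $i$.
- At a switch between $a$ and $b=a+e_j$, with time $\tau$ and input $u$, add $\delta_{(\tau,\gamma(\tau),u)}/|f_j(\tau,\gamma(\tau),u)|$ to $\mu_k^{a\cap b}$.

After multiplication by $h_{a,b}^\top f$, the last atom has weight $+1$ for a switch from $a$ to $b$, and $-1$ for the reverse switch. The fundamental theorem of calculus now gives (1). Moreover, $\sum_i\mu^i_{T_1}=\delta_{x_0}$ and the boundary mass is at most $C(x_0)$.

Consider all pairs consisting of $x_0\in A$ and a solution of (1) with these two properties. They form a Borel set for the weak-* topology. Summing (1) over $i$ with $\psi=1$ and $\psi=t$ bounds the remaining masses, so the sections are compact. Integrate a Borel selector against $\lambda|_A$. The result satisfies (1), the required mass bound, and $\sum_i\mu^i_{T_1}=\lambda|_A$. ∎

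For the converse we use Smirnov's theorem ([8, Theorem C]; see [9, Proposition 3.8, Remark 4.7, Theorem 5.1]). Let $W$ be a compactly supported finite vector measure with $\langle W,\nabla\Psi\rangle=\int\Psi\,d(\beta-\alpha)$ for all $\Psi\in C^1$, where $\alpha$ and $\beta$ are mutually singular measures. Then there are a vector measure $W_0$ and a measure $\eta$ on injective unit-speed curves $\omega$ of finite length such that
$$\langle W,\Phi\rangle=\langle W_0,\Phi\rangle+\iint\Phi(\omega)\cdot\omega'\,ds\,d\eta,\qquad\|W\|=\|W_0\|+\int\operatorname{length}(\omega)\,d\eta\tag{3}$$
for all bounded Borel fields $\Phi$, where $\|\cdot\|$ is total variation. The initial and final points of the curves have distributions $\alpha$ and $\beta$.

**Lemma 3.** *For every solution of (1), the measure $\sum_i\mu^i_{T_1}$ is concentrated on $R_\theta$.*

*Proof.* We add coordinates in which each change of cell takes a fixed length. Assign to the labels $(i,k)$ distinct basis vectors $z_{i,k}$ of an auxiliary Euclidean space. For two such vertices, let $[z,z']$ denote the vector measure $\Phi\mapsto\int_0^1\Phi(z+s(z'-z))\cdot(z'-z)\,ds$.

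In the variables $(t,x,z)$, let $W$ be the sum of the following vector measures, with $u$ integrated out:
$$(1,f,0)\,\mu^i_k\otimes\delta_{z_{i,k}},\qquad (h_{a,b}^\top f)\,\mu_k^{a\cap b}\otimes[z_{a,k},z_{b,k}],\qquad\delta_{T_{k+1}}\otimes\mu^i_{T_{k+1}}\otimes[z_{i,k},z_{i,k+1}].$$
The last family has $k\le K-2$. Summing (1) with $\psi=\Psi(\cdot,\cdot,z_{i,k})$ shows that Smirnov's theorem applies with
$$\alpha=\sum_i\delta_0\otimes\mu^i_{T_1}\otimes\delta_{z_{i,1}},\qquad\beta=\sum_i\delta_T\otimes\mu^i_{T_K}\otimes\delta_{z_{i,K-1}} .$$

The summands of $W$ are carried by disjoint sets. Disintegrating them with respect to $(t,x)$ gives a Borel set $G$ of full $|W|$-measure on which the direction $\vec W=dW/d|W|$ has one of three forms.

1. We have $z=z_{i,k}$ and $(t,x)\in\Delta_k\times X_i$. The direction is a positive multiple of $(1,\xi,0)$ with $\xi\in F(t,x)$.
2. The point $z$ lies strictly between $z_{a,k}$ and $z_{b,k}$, and $(t,x)\in\Delta_k\times(X_a\cap X_b)$. The direction is $\pm(0,0,z_{b,k}-z_{a,k})/\sqrt2$, and $\pm h_{a,b}^\top f(t,x,u)>0$ for some $u\in U$.
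3. The point $z$ lies strictly between $z_{i,k}$ and $z_{i,k+1}$, with $t=T_{k+1}$ and $x\in X_i$. The direction is $(0,0,z_{i,k+1}-z_{i,k})/\sqrt2$.

Insert $\Phi=1_G\vec W$ in (3). The mass identity forces $\omega(s)\in G$ and $\omega'(s)=\vec W(\omega(s))$ for almost every $s$, for $\eta$-almost every $\omega$.

Fix such a curve with endpoints in the supports of $\alpha$ and $\beta$. By continuity, its $z$-component stays on the vertices and segments above. On a maximal parameter interval where $z$ is not a vertex, $(t,x)$ is constant and $z$ stays in one open segment. By injectivity, $z$ traverses this segment from one end to the other. Each traversal has length $\sqrt2$, so there are finitely many.

Between traversals, $z$ is constant and case 1 applies, so $t$ increases at a rate bounded below. Reparametrize these pieces by $t$ and concatenate them. This gives a curve $\gamma\in\mathcal A$ with a finite sequence of cell labels.

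For the hyperplane $x_j=\theta_{j,r}$, assign the sign $+1$ when $i_j\ge r$ and $-1$ otherwise. The sign changes only in case 2, which supplies the input required by a schedule. Hence $\kappa_\theta(\gamma)<\infty$ and $\gamma(0)\in R_\theta$. The initial points have distribution $\alpha$, so the lemma follows. ∎

### 3.4 Dual value

**Lemma 4.** *For every split, $p_{\rm s}^\star\le d_{\rm s}^\star\le\lambda(\bar X_0)$.*

*Proof.* For feasible points of (P) and (D), summing (1) with $\psi=v_{i,k}$ gives $\sum_i\int v_{i,1}(0,\cdot)\,d\mu^i_{T_1}\ge0$. Therefore
$$\sum_i\int_{X_i}w_i\,d\lambda\ge\sum_i\int w_i\,d\mu^i_{T_1}\ge\sum_i\operatorname{mass}(\mu^i_{T_1}).$$

The unsplit LPs have no gap [3, Theorem 2]. With polynomial variables this also follows from Lagrange duality [15, Section 8.6], since $v=1+T-t$, $w=3+T$ satisfies every inequality strictly. By Lemma 3, their common value is at most $\lambda(\bar X_0)$. An unsplit feasible pair, used on every cell, is feasible in (D) with the same cost. ∎

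The next lemma is a form of the outer approximation property [2, Theorem 1]. The argument there follows the crossings one at a time. We need to cover tangential and accumulating crossings, so we give a different proof.

**Lemma 5.** *If $X$ is convex, then $d_{\rm s}^\star=\lambda(\bar X_0)$ for every split.*

*Proof.* If $X$ has empty interior, both sides vanish. Otherwise fix a feasible $(v,w)$ and a curve $\gamma\in\mathcal A$ whose initial point lies in $X_i$ and on no splitting hyperplane. It suffices to prove $v_{i,1}(0,\gamma(0))\ge0$. Indeed, this gives $w_i\ge1$ a.e. on $\bar X_0\cap X_i$, and Lemma 4 gives the opposite bound.

Let $V_k=v_{i,k}$ on $X_i$, which defines $V_k$ almost everywhere. Choose a smooth probability density $\chi$ with compact support in the interior of $X$, and set
$$\chi_\varepsilon(t,y)=\varepsilon^{-n}\chi\Big(\frac{y-(1-\varepsilon)\gamma(t)}\varepsilon\Big),\qquad g_k^\varepsilon(t)=\int V_k(t,y)\chi_\varepsilon(t,y)\,dy .$$
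By convexity, for $0<\varepsilon<1$ the kernel is supported in the interior of $X$, within distance $\varepsilon\operatorname{diam}X$ of $\gamma(t)$. Integration by parts on the cells gives, for almost every $t\in\Delta_k$,
$$
\begin{aligned}
\dot g_k^\varepsilon={}&\sum_i\int_{X_i}\big(\partial_tv_{i,k}+(1-\varepsilon)\nabla v_{i,k}\cdot\dot\gamma\big)\chi_\varepsilon\,dy\\
&+(1-\varepsilon)\sum\int_{X_a\cap X_b}(v_{b,k}-v_{a,k})\,\dot\gamma_j\,\chi_\varepsilon\,d\mathcal H^{n-1}.
\end{aligned}
$$
The second sum runs over pairs of full-dimensional boxes sharing a facet, with $a$ below $b$ on axis $j$. On $X_a\cap X_b$ we have $(v_{b,k}-v_{a,k})f_j\le0$. If several splits coincide there, this follows by adding the constraints across the intervening flat cells.

On the support of the kernel, $\dot\gamma(t)$ is within $C\varepsilon$ of $F(t,y)$, where $C$ denotes constants independent of $\varepsilon$ and $t$. The first sum is therefore at most $C\varepsilon$. Each facet term is at most $C\varepsilon\int\chi_\varepsilon\,d\mathcal H^{n-1}\le C$, and it vanishes unless $t$ belongs to
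$$S_\varepsilon=\bigcup_{j,r}\{t:|\gamma_j(t)-\theta_{j,r}|\le\varepsilon\operatorname{diam}X,\ \dot\gamma_j(t)\ne0\}.$$
The derivative of a Lipschitz function vanishes a.e. on each level set, so $\lambda(S_\varepsilon)\to0$.

Since $g^\varepsilon_{k+1}(T_{k+1})\le g^\varepsilon_k(T_{k+1})$, we obtain
$$g_{K-1}^\varepsilon(T)\le g_1^\varepsilon(0)+C\varepsilon+C\lambda(S_\varepsilon).$$
For small $\varepsilon$, the kernel at time $T$ meets only cells containing $\gamma(T)\in X_T$. Hence $g^\varepsilon_{K-1}(T)\ge-C\varepsilon$. Finally $g_1^\varepsilon(0)\to v_{i,1}(0,\gamma(0))$, which proves the claim. ∎

### 3.5 Strong duality

Call the hyperplane $x_j=c$ *transversal* if $0\notin\operatorname{conv}f_j(t,x,U)$ for all $t\in[0,T]$ and all $x\in X$ with $x_j=c$. For connected $U$, this is the nonvanishing assumption of [1]. The remark after Theorem 2 discusses disconnected $U$.

**Theorem 1.** *Let $f$ be polynomial and let $X$, $U$, $X_T$ be compact.*

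**(i)** *For every split,*
$$p_{\rm s}^\star=\lambda(R_\theta)\le d_{\rm s}^\star\le\lambda(\bar X_0).$$
*If $X$ is convex, in particular if it is a box, then*
$$d_{\rm s}^\star-p_{\rm s}^\star=\lambda(\bar X_0\setminus R_\theta).$$

**(ii)** *There are functions $\rho_j:\mathbb R\to[0,\infty]$, independent of the split, with $\int\rho_j\le T\lambda(\bar X_0)$ and the following property. Whenever each $\theta_{j,r}$ avoids the null set $E_j=\{\rho_j=\infty\}$,*
$$p_{\rm s}^\star=d_{\rm s}^\star=\lambda(\bar X_0),\tag{4}$$
*and (P) has a maximizer of total boundary mass at most $\sum_{j,r}\rho_j(\theta_{j,r})$. The time splits are arbitrary.*

**(iii)** *Equality (4) still holds if positions in $E_j$ are used, provided that their hyperplanes are transversal.*

**(iv)** *Equality (4) holds for every split if countably many relaxed inputs suffice to steer almost every point of $\bar X_0$ admissibly. This is the case:*

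- *(a) for uncontrolled systems;*
- *(b) if almost every point of $\bar X_0$ starts an admissible curve that stays in the interior of $X$ and ends in the interior of $X_T$;*
- *(c) for any system after $X$ and $X_T$ are enlarged by $[-\varepsilon,\varepsilon]^n$, for all but countably many $\varepsilon>0$.*

*Proof.* (i) Apply Lemma 2 with $A=\{\gamma(0):\kappa_\theta(\gamma)\le N\}$ and $C=N$, and let $N\to\infty$. This gives $p_{\rm s}^\star\ge\lambda(R_\theta)$. The cells overlap in null sets, so feasible points satisfy $\sum_i\mu^i_{T_1}\le\lambda$, and Lemma 3 gives the reverse inequality. Lemmas 4 and 5 give the remaining claims.

(ii) Select a Borel map $x_0\mapsto\gamma^{x_0}\in\mathcal A$ on $\bar X_0$ with $\gamma^{x_0}(0)=x_0$, and put
$$\rho_j(c)=\int_{\bar X_0}\kappa_j(\gamma^{x_0},c)\,d\lambda(x_0).$$
Tonelli's theorem and (2) give $\int\rho_j\le T\lambda(\bar X_0)$. If all positions avoid the sets $E_j$, then $C(x_0)=\kappa_\theta(\gamma^{x_0})$ has finite integral $\sum_{j,r}\rho_j(\theta_{j,r})$. Apply Lemma 2 on $\{C<\infty\}$, and then Lemma 4.

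(iii) Suppose that $\gamma\in\mathcal A$ meets a transversal hyperplane $x_j=c$ at time $\tau$. Near $\tau$, the derivative $\dot\gamma_j$ is bounded away from zero and has the common sign of $f_j(\tau,\gamma(\tau),\cdot)$. The meeting times are therefore isolated, hence finite in number, and those in $(0,T)$ define a schedule. Thus $\kappa_j(\gamma,c)<\infty$ for all $\gamma\in\mathcal A$. It follows that $\kappa_\theta(\gamma^{x_0})<\infty$ a.e., and (i) applies.

(iv) Fix a relaxed input $\nu$. Let $A_\nu$ be the compact set of initial states that it steers admissibly, and now let $\gamma^{x_0}$ denote the resulting curves. By Gronwall's inequality, $x_0\mapsto\gamma^{x_0}(t)$ has a Lipschitz inverse, uniformly in $t$. As $X$ is bounded, there is a constant $C$ such that
$$\lambda(\{x_0\in A_\nu:\gamma_j^{x_0}(t)\in B\})\le C\lambda(B)$$
for all $t$ and all Borel $B\subset\mathbb R$.

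By (2), the function $\rho(c)=\int_{A_\nu}\kappa_j(\gamma^{x_0},c)\,d\lambda$ satisfies $\rho\le CT$ a.e. By Lemma 1 and Fatou's lemma, $\rho$ is lower semicontinuous. The set $\{\rho>CT\}$ is thus open and null, hence empty. Consequently $\lambda(A_\nu\setminus R_\theta)=0$ for every split. Taking a countable union and using (i) proves (4).

In case (a), one input suffices. In case (b), continuous dependence on the initial state shows that the interiors of the sets $A_\nu$ cover almost all of $\bar X_0$, and countably many of these interiors have the same union.

In case (c), the volume of the relaxed ROA is nondecreasing in $\varepsilon$, so it is continuous outside a countable set. At a continuity point $\varepsilon$, almost every point of the relaxed ROA is admissible for some $\varepsilon'<\varepsilon$. Hence (b) holds. ∎

### 3.6 Sum-of-squares relaxation

Suppose now that the sets are basic semialgebraic and that each description contains a ball constraint. The SOS program of [1] replaces each inequality of (D) by membership in the corresponding quadratic module, truncated at an even degree $D$. On a boundary, it requires the restriction of $\pm(v_{a,k}-v_{b,k})$ to the hyperplane to lie in the module of the part where $\pm h_{a,b}^\top f\ge0$.

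Let $d^{(D)}$ be its value and $p^{(D)}$ the value of its conic dual, the moment relaxation. We take $D$ at least as large as the degrees of the data.

**Lemma 6.** *In each of the cases (ii)–(iv) of Theorem 1, both $p^{(D)}$ and $d^{(D)}$ converge to $\lambda(\bar X_0)$.*

*Independently, suppose that each $\Delta_k\times(X_a\cap X_b)$ contains a nonempty relatively open subset of its hyperplane on which $h_{a,b}^\top f(t,x,\cdot)$ takes both signs. Then $p^{(D)}=d^{(D)}$ for every such $D$.*

*Proof.* A feasible point of (P) gives feasible moments, with boundary terms $(h_{a,b}^\top f)_\pm\,\mu_k^{a\cap b}$. Thus $p_{\rm s}^\star\le p^{(D)}\le d^{(D)}$. The proof of Lemma 4 provides, by convex combination, strictly feasible unsplit pairs of cost at most $\lambda(\bar X_0)+\varepsilon$. They have no jumps, so Putinar's theorem [16] makes them SOS-feasible for large $D$. This proves convergence.

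Under the second hypothesis, the boundary constraints say exactly that all jumps $J_{a,b,k}$ of $v$ across the hyperplanes vanish. On this subspace, the point $v_{i,k}=1+T-t+K-k$, $w_i=T+K+2$ makes every other constraint a positive constant. Such constants are interior to the truncated modules, by the ball constraints [4, Lemma 5].

Slater's theorem gives multipliers of value $d^{(D)}$ for these other constraints. Their stationarity residual vanishes on the subspace, so it has the form $\sum\varphi_{a,b,k}(J_{a,b,k})$ with linear functionals $\varphi_{a,b,k}$. Each functional is a signed combination of evaluations at points of the given open set. Attaching to each point an input of the appropriate sign produces the missing boundary moments. ∎

## 4 Exceptional splits

We now show that the null sets in Theorem 1(ii) cannot be replaced by a smaller class of sets. The first step turns a differential inclusion into an ROA problem.

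**Lemma 7.** *Let $\Gamma\subset\mathbb R\times\mathbb R^d\times\mathbb R^d$ be closed and semialgebraic, with convex sections $\Gamma(\tau,q)$. Given $L>0$ and $\bar q$, let $\mathcal Q$ be the set of Lipschitz curves on $[0,1]$ satisfying*
$$q(0)=0,\qquad q(1)=\bar q,\qquad\|\dot q\|_\infty\le L,\qquad\dot q\in\Gamma(\tau,q)\ \text{ a.e.}$$
*If $\mathcal Q\neq\emptyset$, there is a polynomial system with state $(q,e)\in\mathbb R^{d+1}$, horizon $T=2$, boxes $X$ and $U$, and a one-point target, such that $\lambda(X_0)>0$ and every admissible curve satisfies $q(1+\cdot)\in\mathcal Q$.*

*Proof.* Add the condition $\|q\|_\infty\le L\tau$ to $\Gamma$, which leaves $\mathcal Q$ unchanged. A closed semialgebraic set is a finite union of basic closed sets [17, Theorem 2.7.2], so $\Gamma=\bigcup_a\bigcap_b\{g_{ab}\ge0\}$. Let $M$ bound all $|g_{ab}|$ on $[-1,1]\times[-L,L]^{2d}$, and put
$$H(\tau,q,u,\varsigma)=\prod_a\sum_b\big(g_{ab}(\tau,q,u)-\varsigma_{ab}\big)^2,\qquad\varsigma_{ab}\in[0,M].$$
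On this domain, $(\tau,q,u)\in\Gamma$ if and only if $H=0$ for some $\varsigma$. Let $\bar H$ be the maximum of $H$ there. Consider
$$\dot q=u,\qquad\dot e=(t-1)\big(H(t-1,q,u,\varsigma)+u_0\big),$$
with inputs $u\in[-L,L]^d$, $\varsigma$ and $u_0\in[0,1]$. Take $X=[-L,L]^d\times[0,\bar H+1]$ and $X_T=\{(\bar q,0)\}$.

On $[1,2]$, an admissible curve has $\dot e\ge0$ and $e(1)\ge0=e(2)$, so $\dot e=0$. Its velocity is then a convex combination of velocities with $H=0$. By convexity of the sections, $\dot q\in\Gamma(t-1,q)$ a.e. The added condition forces $q(1)=0$, so $q(1+\cdot)\in\mathcal Q$.

Conversely, take $q_0\in[-L,L]^d$ and $u_0\in[0,1]$, and hold the input $(u,\varsigma,u_0)=(-q_0,0,u_0)$ on $[0,1]$. It steers a point $(q_0,e_0(q_0)+u_0/2)$ to the origin within $X$, where $e_0$ is a polynomial. From the origin, we follow a curve of $\mathcal Q$ with $\varsigma_{ab}=\max(g_{ab},0)$ and $u_0=0$. Hence $\lambda(X_0)\ge(2L)^d/2$. ∎

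**Theorem 2.** *For every Lebesgue-null set $E\subset[0,1]$, there is a polynomial system with $n=18$, boxes $X$ and $U$, and a one-point target, such that*
$$p_{\rm s}^\star=0<\lambda(X_0)\le d_{\rm s}^\star$$
*for every split that uses a hyperplane $x_1=c$ with $c\in E$.*

*Proof.* We construct a nonempty $\mathcal Q$, with $d=17$, such that the first coordinate of each of its curves passes across every $c\in E$ within infinitely many disjoint time intervals. In the system of Lemma 7, no admissible curve then has a schedule for $x_1=c$. Thus $R_\theta=\emptyset$, and Theorem 1(i) gives the result.

*Step 1: the intervals.* For each integer $h\ge1$, cover $E$ by closed dyadic subintervals of $[0,1]$ of total length at most $2^{-h-1}$. List all of them as $D_k$, allowing repetitions, and let $\ell_k$ be their lengths. Then $\sum\ell_k\le1/2$, and each point of $E$ lies in $D_k$ for infinitely many $k$.

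Choose distinct points $c_k\in D_k$ and set
$$\alpha_k=\frac{c_k}2+\sum_{k':\,c_{k'}<c_k}\ell_{k'},\qquad I_k=(\alpha_k,\alpha_k+\ell_k).$$
The $I_k$ are disjoint subintervals of $[0,1]$, ordered as the $c_k$. The Lipschitz function $b(\tau)=2\lambda([0,\tau]\setminus\bigcup_kI_k)$ equals $c_k$ on $I_k$.

Assign to $k$ a *code* $(N_1,N_2,N_3)\in\mathbb N^3$ such that
$$N_1=1/\ell_k,\qquad D_k=\Big[\frac{N_2}{N_1},\frac{N_2+1}{N_1}\Big],$$
and $N_3/(2N_1)$ lies in the closed middle half of $I_k$. Distinct indices have distinct codes, and $N_2,N_3\le2N_1$.

*Step 2: storing the codes.* Let $\Pi:\mathbb N^3\to\mathbb N$ be the iterated Cantor pairing. It is an injective polynomial of degree four with $\Pi(0,0,0)=0$. Let $\mathcal O$ be the image of the set of codes.

The polynomial $P(r)=r^2-6$ maps each of $[-3,-\sqrt3]$ and $[\sqrt3,3]$ onto $[-3,3]$. By intersecting nested compact sets, we find $r_0$ whose iterates satisfy
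$$P^N(r_0)\in[\sqrt3,3]\ \text{ for }N\in\mathcal O,\qquad P^N(r_0)\in[-3,-\sqrt3]\ \text{ for }N\in\mathbb N\setminus\mathcal O.\tag{5}$$

*Step 3: the inclusion.* Write $q=(x,y,p,\Xi)\in\mathbb R^3\times\mathbb R^{14}$, and require $y\ge0$ and $\dot p=y$. Where $y>0$, name the components of $\xi=\Xi/y^5$ as
$$s,\ N_1,\ N_2,\ N_3,\ r,\ \tilde r\in\mathbb R,\qquad\zeta_1,\dots,\zeta_4\in\mathbb C,$$
and put $N_4=\Pi(N_1,N_2,N_3)$. The following rules are imposed only where $y>0$.

- **(R1)** $\dot N_1=\dot N_2=\dot N_3=0$, $N_1\ge1$, $N_2,N_3\ge0$, $\dot s=N_1$, $N_1y=s(1-s)$, and $|s-N_1\tau+N_3/2-1/2|\le1/4$.
- **(R2)** $N_1x\le N_2-1$ if $1/5<s<2/5$, and $N_1x\ge N_2+2$ if $3/5<s<4/5$.
- **(R3)** For $l=1,\dots,4$: $\zeta_l=1$ if $s<1/3$ or $s>2/3$, and $\dot\zeta_l=6\pi\mathrm iN_1N_l\zeta_l$ if $1/3<s<2/3$.
- **(R4)** $\dot r=0$ if $\operatorname{Im}\zeta_4>0$; $\tilde r=P(r)$ if $\operatorname{Re}\zeta_4<-1/2$; $\dot{\tilde r}=0$ if $\operatorname{Im}\zeta_4<0$; $r=\tilde r$ if $\operatorname{Re}\zeta_4>1/2$.
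- **(R5)** $r=r_0$ if $s<1/3$, and $r\ge0$ if $s>2/3$.

Here $\dot\xi$ stands for $\dot\Xi/y^5-5\Xi\dot y/y^6$, which is linear in $\dot q$. Each rule imposes a closed condition, affine in $\dot q$, on an open set of points $(\tau,q)$. The set where a rule fails is therefore open. Hence the rules define a closed semialgebraic $\Gamma$ with convex sections.

*Step 4: one solution.* Outside $\bigcup_kI_k$, set $x=b$, $y=0$ and $\Xi=0$. On $I_k$, let $(N_1,N_2,N_3)$ be the code of $k$ and put
$$s=(\tau-\alpha_k)/\ell_k,\qquad y=\ell_ks(1-s),\qquad x=b+\ell_k\phi(s).$$
Here $\phi$ is a fixed Lipschitz function that vanishes at $0$ and $1$, equals $-2$ on $[1/5,2/5]$, and equals $2$ on $[3/5,4/5]$. Let $\zeta_l=\exp(2\pi\mathrm iN_l(3s-1))$ for $s\in[1/3,2/3]$, and $\zeta_l=1$ otherwise.

Start with $r=\tilde r=r_0$. In each turn of $\zeta_4$, move $\tilde r$ linearly to $P(r)$ while $\arg\zeta_4\in[\pi/3,2\pi/3]$. Then move $r$ linearly to $\tilde r$ while $\arg\zeta_4\in[4\pi/3,5\pi/3]$. Keep both constant at all other times. Finally set $p=\int_0^\tau y$. All rules hold, with (R5) following from (5).

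On $I_k$ we have $y\le1/N_1$, $|\dot y|\le1$, $|\xi|\le CN_1$ and $|\dot\xi|\le CN_1^5$, with $C$ independent of $k$. Thus $\Xi=y^5\xi$, $y$ and $x-b$ are uniformly Lipschitz on the intervals $I_k$ and vanish at their endpoints. It follows that $q$ is Lipschitz on $[0,1]$, with $q(0)=0$.

Choose $L\ge2$ bounding $\|\dot q\|_\infty$, and let $\bar q=q(1)$. Then $\mathcal Q\ne\emptyset$, and each curve of $\mathcal Q$ satisfies
$$y(0)=y(1)=0,\qquad\int_0^1y\,d\tau=\frac16\sum_k\ell_k^2.\tag{6}$$

*Step 5: all solutions.* Take any $q\in\mathcal Q$ and a component $(\alpha,\beta)$ of $\{y>0\}$. There $\xi$ is locally Lipschitz, and the rules without derivatives hold everywhere by continuity. By (R1), the $N_l$ are constant, $s=N_1(\tau-\alpha)$, and
$$\beta-\alpha=\frac1{N_1},\qquad\int_\alpha^\beta y\,d\tau=\frac1{6N_1^2},\qquad\frac{N_3}{2N_1}\in(\alpha,\beta).\tag{7}$$

By (R3), $e^{2\pi\mathrm iN_l}=1$ for each $l$. Hence $(N_1,N_2,N_3)\in\mathbb N^3$, and $\zeta_4$ makes exactly $N_4\ge1$ turns. By (R4), each turn replaces $r$ by $P(r)$. Rule (R5) gives $P^{N_4}(r_0)\ge0$. By (5) and the injectivity of $\Pi$, the triple $(N_1,N_2,N_3)$ is the code of some index $k$.

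The last relation in (7) shows that distinct components carry distinct codes. Comparing the integrals in (7) with (6), we see that every code must occur.

By (R2), on the component carrying the code of $k$, the coordinate $x$ takes values strictly below and strictly above $D_k$. Each $c\in E$ belongs to $D_k$ for infinitely many $k$, which gives the required crossings. ∎

A null set can be a dense $G_\delta$ subset of $[0,1]$ of Hausdorff dimension one. Therefore "almost every position" cannot be replaced by "all but countably many positions" or by "a topologically generic position".

**Remark.** The rules do not involve $\dot x$, so $H$ can be chosen independent of $u_1$. Restricting $u_1$ to $\{-L,L\}$ then leaves $F$ and the gap unchanged, although $f_1=\pm L$ never vanishes. For disconnected $U$, the assumption of [1] must therefore be read as the sign condition of Section 3.5.

## 5 Examples

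Both systems of [1] have $T=1$, $X_T=\{0\}$ and convex velocity sets. Neither has a transversal coordinate hyperplane meeting $X$. We show that nevertheless
$$p_{\rm s}^\star=d_{\rm s}^\star=\lambda(X_0)\qquad\text{for every split.}$$

Given $x_0\in X_0$, let $\gamma$ follow a time-optimal trajectory to the origin, ignoring the state constraint, and rest there after the arrival time $t^\star\le1$. By Theorem 1(i), it suffices to check that $\gamma$ stays in $X$ and has a schedule for every hyperplane. No switch is needed on $[t^\star,1]$. We use the classical descriptions of these optimal trajectories [18, 19].

### Double integrator

Here $\dot x_1=x_2$, $\dot x_2=u$, $U=[-1,1]$ and $X=[-0.7,0.7]\times[-1.2,1.2]$. Integrating backwards from the origin gives $|\gamma_2|\le1$ and $|\gamma_1|\le1/2$, so $\gamma$ is admissible.

The optimal input takes the values $\pm1$ and changes at most once, at a point where $x_2\ne0$. Hence each $\gamma_j-c$ has finitely many zeros on $[0,t^\star]$. Every sign change of $\gamma_2-c$ is an allowed switch, since $f_2=u$ takes both signs.

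At a zero of $\gamma_2$ in $(0,t^\star)$, the function $\gamma_1$ has a strict local extremum. Thus $\gamma_1-c$ changes sign only where $f_1=\dot\gamma_1\ne0$, and these switches are allowed as well.

### Brockett integrator

Here $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=u_1x_2-u_2x_1$, the set $U$ is the unit disc, and $X=[-1,1]^3$. Backward integration gives $\|(\gamma_1,\gamma_2)\|_2\le1$ and $|\gamma_3|\le1/2$, so $\gamma$ is admissible.

On $[0,t^\star]$, the curve is a minimizing Heisenberg geodesic. It is analytic, and its planar projection is a segment or a circular arc traversed at most once. Thus each $\gamma_j-c$ has finitely many zeros there or vanishes identically. Moreover, $(\gamma_1,\gamma_2)\ne0$ on $(0,t^\star)$. At such points all three components of $f$ take both signs on $U$, so every sign change is an allowed switch.

If the split positions on each axis are distinct and lie in $(-1,1)$, Lemma 6 also gives zero duality gap for this system at every relaxation degree.

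## 6 Conclusion

For convex state constraints, the duality gap of the split ROA problem equals the volume of the initial states from which every admissible curve has infinite crossing cost. For arbitrary compact constraints, the gap vanishes and the primal value is attained for almost every split. Theorem 2 shows that this is optimal, while for the two systems of [1] no split is exceptional.

For the semidefinite relaxations, we proved convergence of both values under the conditions of Theorem 1(ii)–(iv). We proved equality at a fixed degree only under the two-sided condition of Lemma 6. Whether that equality holds for almost every split of a general system is not settled here.
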